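\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\off}{\operatorname{off}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{Three for the price of one: Simultaneously optimal parameters of frame coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether the spectral norm, worst-case coherence and average coherence of an $M\times N$ unit norm frame can be optimal at the same time when $M$ and $N$ are prescribed.
Let $m=\min\{M,N-M\}$ be large.
For every $N\leq m^2$, we find a complex frame that is exactly tight, has exactly the least average coherence available to a tight frame, and has worst-case coherence within a factor $1+o(1)$ of the Welch bound.
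For $N\leq m^{3/2}$, the frame can be taken to be real, and so the Welch bound is asymptotically sharp for real frames of every redundancy.
We first show how to change the size of a tight frame and center it while hardly changing its coherence.
Next, we construct frames of nearly the right size.
Finally, we show that the threshold $m^2$ cannot be raised by any constant factor, and that beyond it, tightness can cost an unbounded factor in coherence.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An $M\times N$ \emph{unit norm frame} is a real or complex matrix $F$ of rank $M$ whose columns $f_1,\ldots,f_N$ are unit vectors; we always take $N>M$.
Bajwa, Calderbank and Mixon~\cite{BCM} give guarantees for sparse signal processing in terms of three parameters of such a frame: the spectral norm $\|F\|_2$, and the \emph{worst-case} and \emph{average coherence}
\begin{equation*}
\mu_F:=\max_{i\neq j}|\langle f_i,f_j\rangle|,
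\qquad
\nu_F:=\tfrac{1}{N-1}\max_i\Big|\sum_{j\neq i}\langle f_i,f_j\rangle\Big|.
\end{equation*}
Each parameter has a natural limit.
First, $\|F\|_2^2\geq\frac{N}{M}$, with equality precisely for \emph{tight} frames.
Second, the Welch bound~\cite{Welch} reads
\begin{equation*}
\mu_F\geq W(M,N):=\sqrt{\tfrac{N-M}{M(N-1)}},
\end{equation*}
with equality precisely for \emph{equiangular tight frames} (ETFs).
Third, if $F$ is tight, then $F^*F-\mathrm{I}$ has eigenvalues $-1$ and $\frac{N}{M}-1$.
Applying this matrix to the all-ones vector gives
\begin{equation*}
\nu_F\geq\tfrac{m}{M(N-1)},\qquad m:=\min\{M,N-M\}.
\end{equation*}

The catalog of frames in~\cite{BCM} presents the user with a choice.
Its algebraic frames come close to all three limits, but only in special sizes.
Its random frames are flexible in size, but lose a factor $\sqrt{\log N}$ in worst-case coherence.
Is this choice necessary?
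That is, for which sizes can one frame reach all three limits?
We cannot ask for equality in the Welch bound, since ETFs often fail to exist, and so we allow a factor $1+o(1)$ there and insist on equality in the other two.

\begin{theorem}[Simultaneously optimal frames]
\label{thm.main}
For every $\epsilon>0$ and integer $t\geq2$, there exists $m_0$ such that the following holds whenever $m=\min\{M,N-M\}\geq m_0$.
In each case below, there is an $M\times N$ unit norm frame $F$ with
\begin{equation*}
\|F\|_2^2=\tfrac{N}{M}\qquad\mbox{and}\qquad\nu_F=\tfrac{m}{M(N-1)}
\end{equation*}
and with the stated worst-case coherence:
\begin{enumerate}
\item[(i)] if $N\leq m^{3/2}$, then $F$ is real and $\mu_F\leq(1+\epsilon)W(M,N)$;
\item[(ii)] if $N\leq m^2$, then $F$ is complex and $\mu_F\leq(1+\epsilon)W(M,N)$;
\item[(iii)] if $N\leq m^t$, then $F$ is complex and $\mu_F\leq(t-1+\epsilon)W(M,N)$.
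\end{enumerate}
\end{theorem}

For large $m$, all of these frames satisfy the Strong Coherence Property of~\cite{BCM}, namely $\mu_F\leq1/(164\log N)$ and $\nu_F\leq\mu_F/\sqrt{M}$.
When $N\geq2M$, their elements sum to zero, and so the real ones are spherical 2-designs.
The condition $N\leq m^2$ is Gerzon's necessary condition for a complex ETF with $m\geq2$; see~\cite{FM}.
Part (ii) says that, asymptotically, there is no other obstruction.

Frames that meet or approach the Welch bound have been built from designs, codes, groups and character sums, each family in its own sizes~\cite{Alltop,CCKS,FM,FMT,TH}.
ETFs that also reach the third limit are studied in~\cite{FJMPW}.
For sizes in which no ETF is available, Datta and Oldroyd~\cite{DO} construct particular tight frames of low coherence, while Chen, Hardin and Saff~\cite{CHS} obtain well-separated, nearly tight frames as $N\rightarrow\infty$ with $M$ fixed.
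If tightness is dropped, the Welch bound is known to be asymptotically sharp at two extremes.
One may take a subset of a union of mutually unbiased bases when $N/M\rightarrow\infty$, or use the frames of Bukh and Cox~\cite{BC} when $N-M$ is large but $M$ is far larger.
In between, the infinite families of real frames that we know to approach the Welch bound have $N/m$ tending to an integer.
Thus, part (i) appears to be new even as a statement about worst-case coherence alone.

In Section~2, we show that a tight frame of approximately the right size can be turned into a centered tight frame of exactly the right size.
Section~3 supplies the approximate frames and proves Theorem~\ref{thm.main}.
In Section~4, we show that the ranges in (ii) and (iii) are essentially the largest possible, and we identify sizes in which the three parameters do compete.

We write $\one$ for the all-ones vector and $\mathrm{J}$ for the all-ones matrix.
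All projections are orthogonal, and the \emph{order} of a square matrix is its number of rows.
A \emph{Hadamard order} is an integer $h$ for which there is an $h\times h$ orthogonal matrix $U_h$ with entries $\pm h^{-1/2}$.
Powers of two are Hadamard orders, as are products of Hadamard orders.

\section{Resizing and centering tight frames}

It is convenient to work with Gram matrices.
Put
\begin{equation*}
\gamma:=\tfrac{M}{N},\qquad\beta:=\sqrt{\tfrac{\gamma(1-\gamma)}{N}}.
\end{equation*}

\begin{definition}
We call a projection $P$ \emph{balanced} if its diagonal is constant, and \emph{centered} if $P\one=0$.
We write
\begin{equation*}
\off(P):=\max_{i\neq j}|P_{ij}|,
\qquad
\rho(P):=\min_{i\neq i'}\sum_{j\neq i,i'}\min\big\{|P_{ij}|^2,|P_{i'j}|^2\big\}.
\end{equation*}
\end{definition}

The balanced projections of order $N$ and rank $M$ are the matrices $P=\gamma F^*F$, where $F$ is an $M\times N$ unit norm tight frame.
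Here $\mu_F=\off(P)/\gamma$, and $P$ is centered precisely when the frame elements sum to zero.
Since $\beta/\gamma\leq W(M,N)$, our goal is to make $\off(P)$ close to $\beta$.
The quantity $\rho(P)$ measures how much any two rows overlap, and it will control the cost of balancing.

\begin{theorem}[Adjusting a tight frame]
\label{thm.adjust}
For every $K\geq1$ and $\alpha>0$, there exist $\delta_0,C>0$ with the following property.
Take $N\geq2M$ and integers $a,b\geq0$ such that
\begin{equation}
\label{eq.delta}
\delta:=\frac{a}{M}+\frac{b}{N}+\sqrt{\Big(\frac{a}{M}+\frac{bM}{N^2}\Big)\log N}+\frac{\log N}{\sqrt{M}}\leq\delta_0.
\end{equation}
Let $P'$ be a balanced projection of order $N+a+b$ and rank $M+a$ with $\off(P')\leq K\beta$ and $\rho(P')\geq\alpha\gamma$.
Then there is a balanced, centered projection $P$ of order $N$ and rank $M$, over the same field, with
\begin{equation*}
\off(P)\leq\off(P')+C\delta\beta.
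\end{equation*}
If $K\leq1.1$, then the hypothesis on $\rho(P')$ holds automatically with $\alpha=\frac14$.
\end{theorem}

We prove this theorem with three lemmas.
For the rest of the section, its hypotheses are in force, implied constants depend only on $K$ and $\alpha$, and $\delta_0$ is sufficiently small.
In particular, $M$ is large, and
\begin{equation}
\label{eq.scales}
\tfrac{\gamma}{2}\leq N\beta^2\leq\gamma,\qquad
\beta\leq\tfrac{\gamma}{\sqrt{M}}\leq\delta\gamma,\qquad
\tfrac{\log N}{N}=O(\delta\beta).
\end{equation}

The first lemma changes the size by taking Schur complements.
The same operation is used to shrink Hadamard matrices in~\cite{AJM,JM}.
Here we remove one randomly chosen index at a time, which makes the errors cancel.

\begin{lemma}[Resizing]
\label{lem.resize}
There is a projection $P$ of rank $M$, indexed by $N$ of the indices of $P'$, such that $P_{ii}=\gamma+O(\delta\beta)$ for all $i$ and $P_{ij}=P'_{ij}+O(\delta\beta)$ for all $i\neq j$.
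\end{lemma}

\begin{proof}
Given a projection $P$, an index $x$ with $0<P_{xx}<1$, and $s\in\{0,1\}$, consider the matrix with entries
\begin{equation}
\label{eq.schur}
P_{ij}+\frac{P_{ix}P_{xj}}{s-P_{xx}},\qquad i,j\neq x.
\end{equation}
For $s=0$, we have subtracted the projection onto the $x$th column of $P$ and deleted the resulting zero row and column.
We therefore get a projection whose rank is smaller by one.
For $s=1$, we have done the same to $\mathrm{I}-P$, and so we get a projection of unchanged rank.
Starting from $P'$, perform $a$ steps with $s=0$ and $b$ steps with $s=1$, each time drawing $x$ uniformly from the surviving indices.

At a given stage, let $n$ be the order of the current projection $P$, let $g:=\operatorname{rank}(P)/n$, and put $H:=P-g\mathrm{I}$.
Then $N\leq n\leq2N$ and $\frac{\gamma}{2}\leq g\leq\min\{2\gamma,\frac23\}$.
Hence $\kappa:=|s-g|$ is at least $\frac{\gamma}{2}$ in every step, and at least $\frac13$ when $s=1$.
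Stop the process if an entry of $H$ ever exceeds $(K+1)\beta$ in modulus.
Until then, $|H_{xx}|\leq\frac{\kappa}{2}$ by \eqref{eq.scales}, and so \eqref{eq.schur} is defined.

For both values of $s$, a step changes $g$ by $\frac{g(1-g)}{(n-1)(s-g)}$.
It therefore changes $H_{ij}$ by
\begin{equation*}
Y_{ij}:=\frac{H_{ix}H_{xj}}{s-g-H_{xx}}-\frac{g(1-g)}{(n-1)(s-g)}\,\mathrm{I}_{ij}=O\Big(\frac{\beta^2}{\kappa}\Big).
\end{equation*}
We set $Y_{ij}:=0$ if $x\in\{i,j\}$, if $i$ or $j$ was removed earlier, or if the process has stopped.
Dropping $H_{xx}$ from the first denominator costs $O(\beta^3/\kappa^2)$.
For a surviving pair $i,j$, possibly equal, averaging over $x$ then gives
\begin{equation*}
\mathbb{E}[Y_{ij}\mid\mbox{past}]
=\frac{(H^2)_{ij}-g(1-g)\mathrm{I}_{ij}+O(\beta^2)}{n(s-g)}+O\Big(\frac{\beta^3}{\kappa^2}\Big)
=O\Big(\frac{\beta}{N\kappa}\Big).
\end{equation*}
The last step uses $N\beta^2\leq2\kappa$ and the identity $H^2=(1-2g)H+g(1-g)\mathrm{I}$, which restates $P^2=P$.

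Over all steps, these bounds on the conditional means sum to $O(\beta(\frac{a}{M}+\frac{b}{N}))$, while the squares of the bounds on $|Y_{ij}|$ sum to
\begin{equation*}
O\Big(\beta^4\Big(\frac{a}{\gamma^2}+b\Big)\Big)=O\Big(\beta^2\Big(\frac{a}{M}+\frac{bM}{N^2}\Big)\Big).
\end{equation*}
Apply Azuma's inequality to the real and imaginary parts, and take a union bound over the $O(N^3)$ choices of a pair and a time.
With positive probability, no entry of $H$ ever moves by more than $O(\delta\beta)$, which is less than $\beta$.
On this event, the process does not stop early.
Since $H$ starts with zero diagonal and $g$ ends at $\gamma$, the result follows.
\end{proof}

To center the frame, we flip its elements at random as in~\cite[Section~5]{BCM}, and then remove what is left of their sum by a rotation in one plane.

\begin{lemma}[Centering]
\label{lem.center}
Let $P$ be a projection of order $N$ and rank $M$ with every $P_{ii}\leq2\gamma$.
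Then there is a diagonal matrix $Z$ of signs and a centered projection of rank $M$ whose entries are within $O(\delta\beta)$ of those of $ZPZ$.
\end{lemma}

\begin{proof}
Let $z$ be a vector of independent random signs.
The rows of $P$ have squared norm at most $2\gamma$, and so Hoeffding's inequality gives $\|Pz\|_\infty=O(\sqrt{\gamma\log N})$ with probability at least $\frac34$.
Also, $\|Pz\|^2=z^*Pz$ has mean $M$ and variance at most $2M$, and so it lies in $[\frac{M}{2},\frac{3M}{2}]$ with probability at least $1-\frac{8}{M}$.
Fix $z$ with both properties and replace $P$ by $ZPZ$, where $Z:=\operatorname{diag}(z)$.
Put
\begin{equation*}
u:=P\one,\qquad w:=u-\tfrac{\|u\|^2}{N}\one.
\end{equation*}
Since $\one^*u=\|u\|^2$, we have $w\perp\one$ and $\|w\|^2=\|u\|^2(1-\|u\|^2/N)\geq\frac{M}{8}$.
The projection $P-uu^*/\|u\|^2$ annihilates $u$ and $\one$, and hence also $w$.
Therefore
\begin{equation*}
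P-\frac{uu^*}{\|u\|^2}+\frac{ww^*}{\|w\|^2}
\end{equation*}
is a centered projection of rank $M$.
Both $u$ and $w$ have entries $O(\sqrt{\gamma\log N})$, and so the last two terms have entries $O(\frac{\log N}{N})=O(\delta\beta)$.
\end{proof}

It remains to make the diagonal constant.
For this, we use a differential equation, as Bodmann and Casazza~\cite{BoC} did for the Paulsen problem; see also~\cite{KLR}, where a spectral gap gives fast convergence.
Our flow must keep the projection centered, and we need to control every entry.
Note that by the triangle inequality in $\ell^2$, matrices of order $N$ satisfy
\begin{equation}
\label{eq.lipschitz}
\big|\rho(P)^{1/2}-\rho(\tilde P)^{1/2}\big|\leq\sqrt{N}\max_{i\neq j}|P_{ij}-\tilde P_{ij}|.
\end{equation}
Thus, changing the entries by $O(\delta\beta)$ changes $\rho^{1/2}$ by only $O(\delta\sqrt{\gamma})$.

\begin{lemma}[Balancing]
\label{lem.balance}
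Let $P$ be a centered projection of order $N$ and rank $M$ with $\rho(P)\geq\frac{\alpha\gamma}{2}$ and every $P_{ii}=\gamma+O(\delta\beta)$.
Then there is a balanced, centered projection of rank $M$ whose entries are within $O(\delta\beta)$ of those of $P$.
\end{lemma}

\begin{proof}
Write $d_i:=P_{ii}-\gamma$, $D:=\operatorname{diag}(d)$ and $Q:=\mathrm{I}-\frac1N\mathrm{J}-P$, and let $P$ evolve in time $\theta$ by
\begin{equation*}
\dot P=-(PDQ+QDP).
\end{equation*}
Since $Q$ is the complement of $P$ within $\one^\perp$, this vector field is tangent to the compact manifold of centered projections of rank $M$.
The solution therefore exists for all time and stays on that manifold.
Put $\omega:=\max_id_i-\min_id_i$.
As $\sum_id_i=0$, we have $\|d\|_\infty\leq\omega$.

Consider the maximal initial interval on which $\rho(P)\geq\frac{\alpha\gamma}{4}$ and every $P_{ii}\leq2\gamma$.
There, the Cauchy--Schwarz inequality gives $|P_{ij}|\leq2\gamma$, $|(PDP)_{ij}|\leq2\gamma\omega$ and $\frac1N|(Pd)_i|\leq2\beta\omega$.
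Expanding $PDQ=PD-PDP-\frac1NPd\one^*$, we obtain
\begin{equation*}
|\dot P_{ij}|\leq10\gamma\omega
\qquad\mbox{and}\qquad
\dot d_i=-2\sum_j|P_{ij}|^2(d_i-d_j)+\tfrac{2}{N}\operatorname{Re}(Pd)_i.
\end{equation*}
Suppose $d_i$ is largest and $d_{i'}$ is smallest.
For every $j$, the numbers $d_i-d_j$ and $d_j-d_{i'}$ are nonnegative and sum to $\omega$.
Hence
\begin{equation*}
\dot d_i-\dot d_{i'}\leq-2\rho(P)\omega+8\beta\omega\leq-\tfrac{\alpha\gamma}{4}\omega,
\end{equation*}
and so $\omega(\theta)\leq\omega(0)\mathrm{e}^{-\alpha\gamma\theta/4}$.
It follows that each entry of $P$ travels a total distance of at most $40\omega(0)/\alpha=O(\delta\beta)$.
By \eqref{eq.scales} and \eqref{eq.lipschitz}, the inequalities that define our interval remain strict, and so the interval is $[0,\infty)$.
Thus $P$ converges, and its limit has $\omega=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.adjust}]
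Apply Lemmas~\ref{lem.resize} and~\ref{lem.center} in turn.
Deleting $a+b$ indices from $P'$ decreases $\rho$ by at most $(a+b)K^2\beta^2=O(\delta\gamma)$, and flipping does not affect $\rho$, $\off$ or the diagonal.
By \eqref{eq.lipschitz}, the resulting projection has $\rho\geq\frac{\alpha\gamma}{2}$, and Lemma~\ref{lem.balance} finishes the construction.
Every step keeps real matrices real.

For the last claim, let $N'$ be the order of $P'$ and $\gamma'$ its diagonal entry.
In each row, the squared moduli of the off-diagonal entries sum to $\gamma'(1-\gamma')=(1+O(\delta))\gamma(1-\gamma)$.
Since $\min\{u,v\}\geq u+v-K^2\beta^2$ whenever $u,v\leq K^2\beta^2$, we get
\begin{equation*}
\rho(P')\geq2\gamma'(1-\gamma')-N'K^2\beta^2\geq\big(2-K^2-O(\delta)\big)\gamma(1-\gamma)\geq\tfrac{\gamma}{4}.
\qedhere
\end{equation*}
\end{proof}

\section{Constructions of nearly the right size}

We now build the projections $P'$ that Theorem~\ref{thm.adjust} requires.
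Fix $t\geq2$, assume $2M\leq N\leq M^t$, and put $L:=\log N$.
Asymptotic notation refers to $M\rightarrow\infty$ and is uniform in $N$.
By \eqref{eq.delta}, we may overshoot both $M$ and $N$ by a factor $1+O(L^{-2})$.
When $N/M\geq L^{2/3}$, we may also overshoot $N$ by an entire basis:
\begin{equation}
\label{eq.high}
N/M\geq L^{2/3},\quad a=O(M/L^2),\quad b=O(M)\qquad\Longrightarrow\qquad\delta=o(1).
\end{equation}
Classical frames then suffice, and the main work lies at lower redundancy.
Table~\ref{table} lists the three constructions.

\begin{table}[h]
\begin{center}
\begin{tabular}{llll}
\hline
Name & $\mathbb{R}/\mathbb{C}$ & Range & $\off(P')/\beta$\\
\hline
Polynomial phase & $\mathbb{C}$ & $L^{2/3}M\leq N\leq M^t$ & $\leq t-1+o(1)$\\
Affine plane & $\mathbb{R}$ & $L^{2/3}M\leq N\leq M^{3/2}$ & $\leq1+o(1)$\\
Spread sparse & $\mathbb{R}$ & $2M\leq N\leq L^{2/3}M$ & $\leq1+o(1)$\\
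\hline
\end{tabular}
\caption{\label{table}Inputs to Theorem~\ref{thm.adjust}. Each is a balanced projection with $\delta=o(1)$.}
\end{center}
\end{table}

We use the following consequence of the Siegel--Walfisz theorem~\cite[Chapter~22]{Dav}.
For fixed $A$ and large $y$, the interval $[y,y+y/\log^Ay]$ contains a prime from every reduced residue class of every modulus up to $\log^Ay$.
Such intervals also contain Hadamard orders, since $q+1$ is a Hadamard order for each prime $q\equiv3\bmod4$~\cite{Paley}.

\subsection{Polynomial phase frames}

For a prime $p>t$ and a polynomial $h(x)=h_1x+\cdots+h_tx^t$ over $\mathbb{F}_p$, define $f_h\in\mathbb{C}^p$ by $f_h(x):=p^{-1/2}\mathrm{e}^{2\pi\mathrm{i}h(x)/p}$; compare~\cite{Alltop}.
Varying only $h_1$ gives an orthonormal basis.
Weil's bound~\cite[Theorem~5.38]{LN} states that $|\langle f_h,f_{h'}\rangle|\leq(\deg(h-h')-1)/\sqrt{p}$ for $h\neq h'$.

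\begin{theorem}[Geometry of polynomial phase frames]
\label{thm.poly}
If $L^{2/3}M\leq N\leq M^t$, then there is a complex balanced projection $P'$ of order $N+a+b$ and rank $M+a$, where $a,b\geq0$, with $\delta=o(1)$, $\off(P')\leq(t-1+o(1))\beta$ and $\rho(P')\geq\gamma/(5t^2)$.
\end{theorem}

\begin{proof}
Pick a prime $p\in[M,(1+L^{-2})M]$, and put $a:=p-M$ and $T:=\lceil(N+a)/p\rceil\leq p^{t-1}$.
Then $b:=Tp-N-a$ lies in $[0,p)$, and so \eqref{eq.high} applies.
Sort the $p^{t-1}$ bases into groups of $p$ according to $(h_3,\ldots,h_t)$, and select $T$ bases, exhausting each group before starting the next.
Their union is a unit norm tight frame.
Let $P'$ be $\frac1T$ times its Gram matrix.
Since $\gamma=o(1)$, we have
\begin{equation*}
\off(P')\leq\tfrac{t-1}{T\sqrt{p}}\leq\tfrac{(t-1)\sqrt{p}}{N}=(t-1+o(1))\beta.
\end{equation*}
If $T\leq p$, then only one group is used.
In this case, $\off(P')\leq(1+o(1))\beta$, and the last claim of Theorem~\ref{thm.adjust} bounds $\rho(P')$.

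If $T>p$, then at least $\frac{T}{2p}$ groups are used in full.
Each group, together with the identity basis, consists of $p+1$ mutually unbiased bases.
The vectors $f$ of such a system form a projective 2-design~\cite{KR}, that is, $\sum_f|\langle u,f\rangle|^2|\langle v,f\rangle|^2=1+|\langle u,v\rangle|^2$ for all unit vectors $u$ and $v$.
Take $u$ and $v$ to be distinct frame elements.
The identity basis contributes $\frac1p$ to the sum, and the terms with $f\in\{u,v\}$ contribute $O(\frac{t^2}{p})$, and so the other terms contribute at least $\frac12$.
In each of these terms, both factors are at most $\frac{t^2}{p}$, meaning the smaller factor is at least $\frac{p}{t^2}$ times their product.
Therefore,
\begin{equation*}
\rho(P')\geq\tfrac{1}{T^2}\cdot\tfrac{T}{2p}\cdot\tfrac{p}{2t^2}=\tfrac{1}{4t^2T}\geq\tfrac{\gamma}{5t^2}.
\qedhere
\end{equation*}
\end{proof}

\subsection{Affine plane frames}

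For real frames, we place a simplex on each line of an affine plane, in the manner of Steiner ETFs~\cite{FMT} and the unbiased bases of Wocjan and Beth~\cite{WB}.

\begin{theorem}[Geometry of affine plane frames]
\label{thm.affine}
If $L^{2/3}M\leq N\leq M^{3/2}$, then there is a real balanced projection $P'$ of order $N+a+b$ and rank $M+a$, where $a,b\geq0$, with $\delta=o(1)$ and $\off(P')\leq(1+o(1))\beta$.
\end{theorem}

\begin{proof}
Pick a prime $q\equiv3\bmod4$ in $[\sqrt{M},(1+L^{-2})\sqrt{M}]$, and put $a:=q^2-M$.
Deleting a row of $U_{q+1}$ and rescaling gives a $q\times(q+1)$ unit norm tight frame with entries $\pm q^{-1/2}$ and inner products $\pm\frac1q$.
Index the coordinates of $\mathbb{R}^{q^2}$ by $\mathbb{F}_q^2$, and support a copy of this frame on each line.
Every parallel class of lines yields a unit norm tight frame of $q(q+1)$ vectors.
Distinct lines share at most one point, and so all inner products between distinct vectors have modulus at most $\frac1q$.

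Take $T:=\lceil\frac{N+a}{q(q+1)}\rceil\leq q$ parallel classes, and let $P'$ be the corresponding projection.
Its order is $N+a+b$ with $0\leq b<q(q+1)$, and so \eqref{eq.high} applies.
Finally, $\off(P')\leq\frac{q^2}{N}\cdot\frac1q=(1+o(1))\beta$.
\end{proof}

\subsection{Spread sparse frames}

A Steiner ETF can be viewed as a sparse projection, made of all-ones blocks, whose entries have been spread out by Hadamard matrices.
The all-ones blocks are what tie its redundancy to an integer.
We will replace them with a sparse projection of any redundancy, after first giving its nonzero entries nearly equal modulus.

The \emph{graph} of a real projection $S$ joins $x\neq y$ when $S_{xy}\neq0$.
Let $\Delta(S)$ and $\bar\Delta(S)$ be its maximum and average degree.
If $S$ has constant diagonal $g$, then $\sum_{y\neq x}S_{xy}^2=g(1-g)$ for each $x$, and so $\bar\Delta(S)\off(S)^2\geq g(1-g)$.
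The next lemma nearly attains equality.

\begin{lemma}[Sparse projections with nearly equal entries]
\label{lem.sparse}
For every $\epsilon\in(0,1)$, there exists $C_\epsilon$ with the following property.
Let $k_0$ be a power of two, and let $g=r/k_0$ for an integer $1\leq r\leq k_0/2$.
Then there is a real projection $S$ with constant diagonal $g$, whose order is a Hadamard order at most $C_\epsilon k_0$, such that
\begin{equation*}
\Delta(S)\leq C_\epsilon/g
\qquad\mbox{and}\qquad
\bar\Delta(S)\off(S)^2\leq(1+\epsilon)g(1-g).
\end{equation*}
\end{lemma}

\begin{proof}
We start with a variant of spectral tetris~\cite{CFMWZ}.
Divide $[0,1]$ into $r$ consecutive equal intervals $A_u$, and also into $k_0/2$ equal intervals $B_v$.
Define an $r\times k_0$ matrix by
\begin{equation*}
\Phi_{u,(v,\sigma)}:=\sigma^u\sqrt{\tfrac{r}{2}\,|A_u\cap B_v|},\qquad\sigma\in\{\pm1\}.
\end{equation*}
Its rows have norm $1$, and its columns have squared norm $g$.
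Each $B_v$ overlaps at most two of the $A_u$, and these are consecutive, and so summing over $\sigma$ shows that the rows are orthogonal.
Hence $R:=\Phi^*\Phi$ is a projection with constant diagonal $g$, and $\off(R)\leq g$.
Each row of $\Phi$ has at most $\frac1g+4$ nonzero entries, and each column has at most two.
Thus $\Delta(R)\leq\frac2g+8$ and $\bar\Delta(R)\leq g(\frac1g+4)^2$.
If $g\leq\frac{\epsilon}{20}$, then
\begin{equation*}
\bar\Delta(R)\off(R)^2\leq g(1+4g)^2\leq(1+\epsilon)g(1-g),
\end{equation*}
and we take $S:=R$.

Now suppose $g>\frac{\epsilon}{20}$, so that $\Delta:=\Delta(R)\leq\frac{40}{\epsilon}+8$.
We will replace each entry of $R$ by a block whose number of nonzero entries is roughly proportional to the square of that entry.
Choose $\tau\in(0,1)$, depending only on $\epsilon$, so small that
\begin{equation}
\label{eq.tau}
(1+\tau)^2\big(g(1-g)+\Delta\tau^2\big)\leq(1+\epsilon)g(1-g).
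\end{equation}
Choose $y_0$ so that $[\frac{y}{1+\tau},y]$ contains a Hadamard order for every $y\geq y_0$.
For each edge $e=xy$, put $\pi_e:=\max\{|R_{xy}|,\tau\}\leq1$, and pick a Hadamard order $h_e$ with
\begin{equation*}
\tfrac{y_0}{(1+\tau)\pi_e}\leq h_e\leq\tfrac{y_0}{\pi_e}.
\end{equation*}
The $h_e$ take at most $y_0/\tau$ values.
By greedy edge coloring, we may partition the edges into at most $2\Delta y_0/\tau$ matchings $\mathcal{M}$, on each of which $h_e$ takes a single value $h_\mathcal{M}$.

For each $\mathcal{M}$, contract its edges and properly color the resulting graph with $2\Delta$ colors.
This gives a coloring $c_\mathcal{M}$ of the original vertices in which an edge is monochromatic precisely when it belongs to $\mathcal{M}$.
Assign to each vertex $x$ the orthogonal matrix
\begin{equation*}
X_x:=\bigotimes_{\mathcal{M}}\bigotimes_{c=1}^{2\Delta}X_{x,\mathcal{M},c},
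\qquad
X_{x,\mathcal{M},c}:=\left\{\begin{array}{ll}U_{h_\mathcal{M}},&c_\mathcal{M}(x)=c,\\ \mathrm{I}_{h_\mathcal{M}},&\mbox{otherwise.}\end{array}\right.
\end{equation*}
With $h:=\prod_\mathcal{M}h_\mathcal{M}$, these matrices have order $n:=h^{2\Delta}$, which is a Hadamard order bounded in terms of $\epsilon$.
Let $S$ be the block matrix with blocks $R_{xy}X_x^*X_y$.
It is orthogonally similar to $R\otimes\mathrm{I}_n$ and has diagonal blocks $g\mathrm{I}_n$.
Thus $S$ is a balanced projection of order $k_0n$ with $\Delta(S)\leq n\Delta$.

Consider an edge $e=xy$.
The tensor product $X_x^*X_y$ has two Hadamard factors for each matching that does not contain $e$, and all of its other factors are identities.
Each of its rows therefore has $(h/h_e)^2$ nonzero entries, all of modulus $h_e/h$.
It follows that $\off(S)\leq y_0/h$, and that every vertex in block $x$ has degree
\begin{equation*}
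\sum_{e\ni x}\frac{h^2}{h_e^2}
\leq\frac{h^2}{y_0^2}(1+\tau)^2\sum_{e\ni x}\pi_e^2
\leq\frac{h^2}{y_0^2}(1+\tau)^2\big(g(1-g)+\Delta\tau^2\big).
\end{equation*}
Combining these two bounds with \eqref{eq.tau} gives the result.
\end{proof}

To spread the entries of $S$, we pack copies of its graph into a complete graph by Wilson's cyclotomic method~\cite{Wilson}.
We need one standard estimate.
Let $\mathcal{C}$ be a subgroup of index $E$ in $\mathbb{F}_q^*$, and let $z_1,\ldots,z_\ell\in\mathbb{F}_q$ be distinct, with $\ell\leq\sqrt{q}$.
Then the number of $z$ for which every $z-z_i$ lies in its own prescribed coset of $\mathcal{C}$ is at least
\begin{equation}
\label{eq.weil}
qE^{-\ell}-\ell\sqrt{q}.
\end{equation}
Indeed, expand the indicators of the cosets in multiplicative characters.
The trivial term is $(q-\ell)E^{-\ell}$, and each of the other $E^\ell-1$ terms has modulus at most $(\ell-1)\sqrt{q}\,E^{-\ell}$ by Weil's bound~\cite[Theorem~5.41]{LN}.

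\begin{lemma}[Spreading]
\label{lem.spread}
Let $S$ be a real projection of order $k$ with constant diagonal $g$, whose graph has $E\geq1$ edges.
Let $q\equiv1\bmod2E$ be a prime with $\sqrt{q}>2kE^{\Delta(S)}$, and let $c\leq\frac{q-1}{2E}$ be a positive integer such that $kc$ is a Hadamard order.
Then there is a real projection $P'$ of order $qkc$ with constant diagonal $g$ and $\off(P')\leq\off(S)/(kc)$.
\end{lemma}

\begin{proof}
The subgroup $\mathcal{C}$ of index $E$ in $\mathbb{F}_q^*$ has even order, and so it contains $-1$.
Assign a different coset of $\mathcal{C}$ to each edge.
We label the vertices one at a time by distinct elements $\phi(x)\in\mathbb{F}_q$ in such a way that $\phi(x)-\phi(y)$ lies in the coset assigned to $xy$ for every edge $xy$.
Each new label is subject to at most $\Delta(S)<k$ coset conditions.
By \eqref{eq.weil}, more than $k$ elements satisfy them, and so an unused one is available.

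Choose $\Lambda\subseteq\mathcal{C}$ of size $c$ with $\Lambda\cap(-\Lambda)=\emptyset$.
Form the direct sum of $cq$ copies of $S$, indexed by $(\lambda,z)\in\Lambda\times\mathbb{F}_q$.
Partition its indices into $q$ blocks by placing vertex $x$ of copy $(\lambda,z)$ in block $\lambda\phi(x)+z$.
Every block has size $kc$.
A nonzero off-diagonal entry from block $\xi$ to block $\xi'$ requires
\begin{equation*}
\xi-\xi'=\lambda\big(\phi(x)-\phi(y)\big)
\end{equation*}
for some edge $xy$.
In particular, $\xi\neq\xi'$.
Moreover, the coset of $\xi-\xi'$ determines the edge, the condition $\Lambda\cap(-\Lambda)=\emptyset$ then determines its orientation and $\lambda$, and $\xi$ determines $z$.
Thus, the diagonal blocks equal $g\mathrm{I}$, and every other block has at most one nonzero entry.
Conjugating by $\mathrm{I}_q\otimes U_{kc}$ preserves the diagonal blocks, and turns a lone entry $S_{xy}$ into a block of entries $\pm S_{xy}/(kc)$.
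\end{proof}

\begin{theorem}[Geometry of spread sparse frames]
\label{thm.low}
Fix $\epsilon\in(0,1)$.
If $2M\leq N\leq L^{2/3}M$ and $M$ is large, then there is a real balanced projection $P'$ of order $N+a+b$ and rank $M+a$, where $a,b\geq0$, with $\delta=o(1)$ and $\off(P')\leq(1+2\epsilon)\beta$.
\end{theorem}

\begin{proof}
Pick a power of two $k_0\in[L^3,2L^3)$ and put $g:=\lceil\gamma k_0\rceil/k_0$.
Then $g\leq\frac12$ and $\gamma\leq g\leq(1+L^{-2})\gamma$.
Take $S$ from Lemma~\ref{lem.sparse}, with order $k$, with $E$ edges, and with average degree $\bar\Delta=2E/k\geq1$.
Allowing constants to depend on $\epsilon$, we have $k=O(L^3)$, $E=O(L^6)$ and $\Delta(S)=O(L^{2/3})$.
Choose a prime $q\equiv1\bmod2E$, and then a Hadamard order $c$, such that
\begin{equation*}
(1+\epsilon)\bar\Delta N\leq q^2\leq(1+2\epsilon)\bar\Delta N,
\qquad
(1+2L^{-2})N\leq qkc\leq(1+3L^{-2})N.
\end{equation*}
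Both choices are possible by the Siegel--Walfisz theorem, since $q$ and $c$ have size $N^{1/2+o(1)}$.
Then $2kE^{\Delta(S)}=N^{o(1)}<\sqrt{q}$, and
\begin{equation*}
2Ec=\bar\Delta kc\leq\tfrac{(1+3L^{-2})\bar\Delta N}{q}\leq\tfrac{1+3L^{-2}}{1+\epsilon}\,q\leq q-1.
\end{equation*}
Lemma~\ref{lem.spread} now gives a balanced projection $P'$ of order $N':=qkc$ and rank $gN'$ with
\begin{equation*}
\off(P')^2\leq\frac{q^2\off(S)^2}{N^2}
\leq(1+2\epsilon)(1+\epsilon)\frac{g(1-g)}{N}
\leq(1+2\epsilon)^2\beta^2.
\end{equation*}
Finally, $a:=gN'-M$ lies in $[0,5M/L^2]$.
Since $1-g\geq(1-L^{-2})(1-\gamma)$, the integer $b:=(1-g)N'-(N-M)$ lies in $[0,3N/L^2]$.
Hence $\delta=O(L^{-1/2})$.
\end{proof}

\subsection{Frames of exactly the right size}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Part (ii) is the case $t=2$ of part (iii).
We may assume $\epsilon\leq\frac1{10}$.
Suppose first that $N\geq2M$, so that $m=M$.
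If $N\leq L^{2/3}M$, take $P'$ from Theorem~\ref{thm.low}, with $\frac{\epsilon}{4}$ in place of $\epsilon$.
Otherwise, take $P'$ from Theorem~\ref{thm.affine} for part (i), and from Theorem~\ref{thm.poly} for part (iii).
For large $M$, Theorem~\ref{thm.adjust} gives a balanced, centered projection $P$ of order $N$ and rank $M$ with $\off(P)/\beta$ at most $1+\epsilon$ or $t-1+\epsilon$, respectively.
Let $F$ be a frame with $F^*F=P/\gamma$.
It is unit norm and tight, and it has the required worst-case coherence because $\beta/\gamma\leq W(M,N)$.
Also, $(F^*F-\mathrm{I})\one=-\one$, and so $\nu_F=\frac{1}{N-1}$.

If $N<2M$, construct $P$ as above with rank $m=N-M$, which does not change $\beta$.
Let $F$ be a frame with $F^*F=(\mathrm{I}-P)/\gamma$.
Again, $F$ is unit norm and tight, with the required worst-case coherence.
This time, $(F^*F-\mathrm{I})\one=\frac{m}{M}\one$, and so $\nu_F=\frac{m}{M(N-1)}$.
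\end{proof}

\begin{example}
Consider real frames of size $2n\times5n$.
A real ETF with $m\geq2$ and $N\neq2M$ requires both $1/W(M,N)$ and $1/W(N-M,N)$ to be odd integers~\cite{STDH}.
Here their ratio is $\frac23$, and so there is no such ETF for any $n$.
Nevertheless, Theorem~\ref{thm.main}(i) gives spherical 2-designs of these sizes with $\mu_F^2=(\frac{3}{10}+o(1))/n$, which matches the Welch bound.
For comparison, discarding vectors from a Steiner ETF of redundancy about $3$ gives $\mu_F^2=(\frac13+o(1))/n$, with no guarantee of tightness.
\end{example}

\section{Fundamental limits on tight frames}

We now consider sizes outside the ranges of Theorem~\ref{thm.main}.
The following bound combines Welch's higher-order inequalities with the passage from $P$ to $\mathrm{I}-P$, just as in the usual proof of Gerzon's condition.

\begin{theorem}
\label{thm.lower}
For every integer $t\geq2$, every $M\times N$ unit norm tight frame $F$ satisfies
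\begin{equation*}
\Big(\frac{\mu_F}{W(M,N)}\Big)^{2t-2}\geq\frac{m^t}{\binom{m+t-1}{t}}-\frac{m^t}{N}.
\end{equation*}
\end{theorem}

\begin{proof}
With $P=\gamma F^*F$, we have $\mu_F/W(M,N)=\off(P)\sqrt{(N-1)/(\gamma(1-\gamma))}$.
This is unchanged when $P$ is replaced by $\mathrm{I}-P$, and so we may assume $M=m$.
Welch's inequality~\cite{Welch} is the first of
\begin{equation*}
\frac{N^2}{\binom{m+t-1}{t}}\leq\sum_{i,j}|\langle f_i,f_j\rangle|^{2t}\leq N+\mu_F^{2t-2}\,\frac{N^2}{m},
\end{equation*}
and the second follows from tightness.
Rearranging and using $W(m,N)^2\leq\frac1m$ gives the claim.
\end{proof}

Let $m\rightarrow\infty$.
If $N\geq cm^2$ for some $c>1$, then the case $t=2$ shows that every tight frame exceeds the Welch bound by a factor of at least $\sqrt{2-1/c}-o(1)$.
Hence, the threshold in Theorem~\ref{thm.main}(ii) is asymptotically sharp.
If $\log N/\log m\rightarrow\infty$, then the factor is at least $(t!)^{1/(2t-2)}-o(1)$ for every $t$, and so it tends to infinity.
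Together with Theorem~\ref{thm.main}(iii), this shows that complex tight frames come within a bounded factor of the Welch bound precisely when $N$ is bounded by a power of $m$.

At low redundancy, this loss is entirely due to tightness.
To see this, we feed our frames into a version of the tensor construction of Bukh and Cox~\cite{BC}.

\begin{theorem}
\label{thm.free}
If $N\leq2M$ and $m=N-M\rightarrow\infty$, then there are real $M\times N$ unit norm frames with $\mu_F\leq(1+o(1))W(M,N)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm.main}(i), we may assume $N>m^{3/2}$.
Put $n:=\lceil m^{5/4}\rceil$ and $\ell:=\lfloor N/n\rfloor$.
The same theorem gives a real $m\times n$ unit norm tight frame with worst-case coherence at most $(1+o(1))/\sqrt{m}$.
Let $G$ be its Gram matrix.
Then $A:=(G-\mathrm{I}_n)\otimes\mathrm{J}_\ell$ has zero diagonal, and its largest eigenvalue is $\lambda:=\ell(\frac{n}{m}-1)=(1+o(1))\frac{N}{m}$, with multiplicity $m$.
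Therefore $(\mathrm{I}-A/\lambda)\oplus\mathrm{I}_{N-\ell n}$ is the Gram matrix of $N$ unit vectors that span a space of dimension $N-m=M$.
Their worst-case coherence is at most $(1+o(1))\sqrt{m}/N$, while $W(M,N)\geq\sqrt{m}/N$.
\end{proof}

We can now describe when the three parameters compete, for complex frames with $N\leq M^2$ and $N-M\rightarrow\infty$.
If $N-M\geq\sqrt{N}$, then requiring tightness and optimal average coherence raises the least possible worst-case coherence by a factor of only $1+o(1)$.
If $N-M\leq(1-\eta)\sqrt{N}$ for a fixed $\eta>0$, then tightness alone raises it by a factor bounded away from $1$.
If $N-M=N^{o(1)}$, then this factor tends to infinity.

For real frames, our answer is incomplete, since Gerzon's condition reads $N\leq m(m+1)/2$ and Theorem~\ref{thm.main}(i) stops at $m^{3/2}$.
When $m$ is a power of $4$, the gap can be closed by using the $\frac{m}{2}+1$ real mutually unbiased bases of~\cite{CCKS} in place of the parallel classes in Theorem~\ref{thm.affine}.
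We do not know whether it can be closed for every $m$.
We also do not claim that the factor $t-1$ in Theorem~\ref{thm.main}(iii) is optimal for $t\geq3$, and our proof gives no practical bound on $m_0$.

\end{document}
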